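\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\DeclareMathOperator{\disc}{disc}

\begin{document}
\title[Eigenvalues of rank one perturbations by inversion]{Eigenvalues of
parametric rank one perturbations by inversion of a scalar function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The theorem of Ran and Wojtylak on the eigenvalues of $A+\tau uv^*$ for large
$|\tau|$ is proved, in its corrected and sharpened form, from the inverse
function theorem and a count of roots. It is assumed only that $v^*A^ju\neq0$
for some $j\geq0$; otherwise no eigenvalue moves. In particular, the limits of
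the eigenvalues may be eigenvalues of $A$. A self-contained proof is also given
of their theorem on global analytic eigenvalue functions, for fixed $u\neq0$,
for $v$ in an open dense set, and for $\tau$ on a real half-line or on the
punctured unit circle. The number of these functions has to be corrected to the
degree of the minimal polynomial of the vector $u$.
\end{abstract}

\maketitle

\section{Introduction}

The dependence of the spectrum of $B(\tau)=A+\tau uv^*$ on the parameter $\tau$
is a classical subject. Its local theory is contained in the books of Kato
\cite{Kato} and Baumg\"artel \cite{Baumgartel}. In control theory the same
curves are known as the root locus, and the rules for their asymptotes go back
to Evans \cite{Evans}, see also Krall \cite{Krall}. Ran and Wojtylak
\cite{RW0} found the limits of the eigenvalues as $\tau\to\infty$ for generic
$u,v$ by means of Rouch\'e's theorem, and Gernandt and Trunk \cite{GT} studied
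such limits for matrix pencils.

The present note concerns the paper \cite{RW1} by Ran and Wojtylak. Its central
result, Theorem 17, describes the eigenvalues for large $|\tau|$ without
genericity assumptions. The same authors corrected it, sharpened it and gave it
a new proof in \cite{RW2}, which is the work closest to ours. That proof takes
the degree count and the convergence of the eigenvalues from \cite{RW1}, and the
existence of Puiseux expansions from the theory of algebraic functions. The
coefficients are then found by repeated substitution, separately at infinity
and at the finite limits. The expansion at a finite limit is obtained only if
that limit is not an eigenvalue of $A$.

Our argument is as follows. The eigenvalues that move are the solutions of
\[
Q(\lambda)=1/\tau,\qquad\text{where } Q(\lambda)=v^*(\lambda I_n-A)^{-1}u .
\]
Suppose that $Q\not\equiv0$. Near each of its zeros, infinity included, $Q$
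equals $\alpha w^k$ in a suitable coordinate $w$, and in this coordinate the
equation is solved by taking a $k$-th root. The number of solutions so obtained
is the degree of $Q$, hence there are no others. This replaces Puiseux's
theorem, the perturbation theory of roots and the repeated substitutions. It
also needs no assumption on the position of the limits.

The notation is set up in Section~\ref{s:prel}. In Section~\ref{s:large} we
carry out the argument above (Theorem~\ref{th:large}). We recover
\cite[Theorem 17]{RW1} together with its sharpening in \cite{RW2}, except that a
wrong constant in the formula for $d\lambda/d\tau$ is replaced by the right one.
In Section~\ref{s:global} we prove the other main result of \cite{RW1}, Theorem
11, on eigenvalues as global analytic functions (Theorem~\ref{th:global}). As
printed it holds for generic $u$ but not for all $u\neq0$, and we give the
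version valid for all $u\ne0$. Both corrections are forced by $2\times2$
examples. No result of \cite{RW0,RW1,RW2} is used in the proofs.

The tools themselves are not new. The use of $Q$ and the factorization of the
characteristic polynomial are those of \cite{RW0,RW1}. The coordinate $w$ is the
local normal form of a holomorphic function \cite[Theorem 10.32]{Rudin}, and
inverting a Puiseux series by way of an ordinary power series is a classical
device, see \cite{GGP}. In Section~\ref{s:global} we borrow the discriminant
from \cite[Section 6]{RW0} and the idea of rescaling $v$ from \cite{RW1}.

\section{Preliminaries}\label{s:prel}

Let $A\in\Comp^{n\times n}$ and $u,v\in\Comp^n$. We write $\chi_A$ for the
characteristic polynomial of $A$, $m_A$ for its minimal polynomial, and
$l=\deg m_A$. If a polynomial $f(\lambda)=\sum_k f_k\lambda^k$ satisfies
$f(A)u=0$, then
\begin{equation}\label{poly}
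f(\lambda)Q(\lambda)=v^*(\lambda I_n-A)^{-1}\big(f(\lambda)I_n-f(A)\big)u
=\sum_{i\geq0}\lambda^i\sum_{k>i}f_k\,v^*A^{k-1-i}u .
\end{equation}
In particular, $p_{uv}=m_AQ$ is a polynomial. The identity
$\det(I_n-xy^*)=1-y^*x$ and the Neumann series give, respectively,
\begin{align}
\det(\lambda I_n-B(\tau))&=\chi_A(\lambda)\big(1-\tau Q(\lambda)\big),
\label{det}\\
Q(1/z)&=\sum_{j\geq0}(v^*A^ju)\,z^{j+1}\qquad (z \text{ near } 0).
\label{neumann}
\end{align}
Every power of $A$ is a linear combination of $I_n,\dots,A^{l-1}$. So if
$v^*A^ju=0$ for all $j<l$, then $Q\equiv0$, $p_{uv}\equiv0$, and $B(\tau)$ has
the characteristic polynomial $\chi_A$ for all $\tau$. In the rest of this
section we assume the only other possibility, namely
\begin{equation}\label{kappa}
v^*u=\dots=v^*A^{\kappa-1}u=0,\quad v^*A^\kappa u\neq0
\qquad\text{for some }\kappa\in\{0,\dots,l-1\}.
\end{equation}

Let $g$ be the monic greatest common divisor of $m_A$ and $p_{uv}$, and write
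$m_A=gq$, $p_{uv}=gp$. Then $Q=p/q$ in lowest terms, and \eqref{det} becomes
\begin{equation}\label{factor}
\det(\lambda I_n-B(\tau))=\frac{\chi_A(\lambda)}{m_A(\lambda)}\cdot g(\lambda)
\cdot\big(q(\lambda)-\tau p(\lambda)\big).
\end{equation}
The roots of the first two factors lie in $\sigma(A)$ and do not depend on
$\tau$. In \cite{RW1} they are called \emph{structurally frozen} and
\emph{accidentally frozen}, respectively. We call the roots of $q-\tau p$ the
\emph{moving} eigenvalues.

Let $\zeta_1,\dots,\zeta_\nu$ be the distinct roots of $p$ (possibly $\nu=0$),
with multiplicities $k_1,\dots,k_\nu$. By \eqref{neumann} and \eqref{kappa}, $Q$
has one more zero, $\zeta_0=\infty$, of order $k_0=\kappa+1$. Thus
$\deg q-\deg p=k_0$, and for every $\tau$
\begin{equation}\label{count}
\deg(q-\tau p)=\deg q=k_0+k_1+\dots+k_\nu .
\end{equation}
Put $\lambda=1/z$ if $j=0$ and $\lambda=\zeta_j+z$ if $j\geq1$, and expand
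\begin{equation}\label{local}
Q(\lambda)=\alpha_jz^{k_j}+\beta_jz^{k_j+1}+\gamma_jz^{k_j+2}+\cdots,
\qquad\alpha_j\neq0 .
\end{equation}
By \eqref{neumann},
\[
\alpha_0=v^*A^\kappa u,\qquad \beta_0=v^*A^{\kappa+1}u,\qquad
\gamma_0=v^*A^{\kappa+2}u .
\]
A root of $p_{uv}$ outside $\sigma(A)$ is one of the $\zeta_j$, its multiplicity
is $k_j$, and the Taylor series of the resolvent gives for it
\[
\alpha_j=(-1)^{k_j}v^*(\zeta_jI_n-A)^{-k_j-1}u,\qquad
\beta_j=(-1)^{k_j+1}v^*(\zeta_jI_n-A)^{-k_j-2}u .
\]
Finally, as in \cite{RW2}, we set
\[
\sigma(A,u,v;t)=\bigcup_{|\tau|=t}\sigma(B(\tau))\setminus\sigma(A),\qquad t>0 .
\]

\section{The eigenvalues for large values of the parameter}\label{s:large}

We begin with the local normal form, keeping track of its first coefficients.

\begin{lemma}\label{inverse}
Let $F(z)=\alpha z^k+\beta z^{k+1}+\gamma z^{k+2}+\cdots$ be holomorphic near
$0$, with $k\geq1$ and $\alpha\neq0$. Then there is an injective holomorphic
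function $\varphi$ on a disc around $0$ such that $F(\varphi(w))=\alpha w^k$
and, with $a=\beta/(k\alpha)$,
\[
\varphi(w)=w-aw^2+O(w^3),\qquad
\frac1{\varphi(w)}=\frac1w+a+
\Big(\frac{\gamma}{k\alpha}-\frac{k+1}2a^2\Big)w+O(w^2).
\]
\end{lemma}

\begin{proof}
Using the binomial series, define near $z=0$
\[
w=z\Big(1+\frac\beta\alpha z+\frac\gamma\alpha z^2+\cdots\Big)^{1/k}
=z(1+az+bz^2+\cdots),\qquad b=\frac{\gamma}{k\alpha}-\frac{k-1}2a^2 .
\]
Then $F(z)=\alpha w^k$. Since $dw/dz=1$ at $0$, the map $z\mapsto w$ has a
holomorphic local inverse $z=\varphi(w)$. The displayed relation gives
$z=w-aw^2+O(w^3)$, and therefore
\[
\frac1z=\frac{1+az+bz^2+\cdots}{w}=\frac1w+a+(b-a^2)w+O(w^2).\qedhere
\]
\end{proof}

\begin{theorem}\label{th:large}
Let $A\in\Comp^{n\times n}$ and $u,v\in\Comp^n$ satisfy \eqref{kappa}, and keep
the notation of Section~\ref{s:prel}. For all sufficiently large $t=|\tau|$ the
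moving eigenvalues of $B(\tau)$ are simple and form the set
$\sigma(B(\tau))\setminus\sigma(A)$. Moreover, the following holds.
\begin{itemize}
\item[(i)] The degree of $p_{uv}$ is $l-\kappa-1$.

\item[(ii)] Among the $l$ eigenvalues which are roots of $m_A-\tau p_{uv}$,
exactly $l-\kappa-1$ converge as $\tau\to\infty$, and their limits are the roots
of $p_{uv}$, counted with multiplicity. These eigenvalues are the roots of $g$
and, for each $j=1,\dots,\nu$, the $k_j$ values of a convergent series
\[
\Lambda_j(w)=\zeta_j+w-\frac{\beta_j}{k_j\alpha_j}w^2+\cdots
\quad\text{at the solutions of }\ \tau\alpha_jw^{k_j}=1 .
\]

\item[(iii)] The other $\kappa+1$ tend to infinity. They are the values of a
convergent series
\[
\Lambda_0(w)=w^{-1}+\eta_0+\eta_1w+\cdots
\quad\text{at the solutions of }\ \tau\alpha_0w^{\kappa+1}=1 ,
\]
where
\[
\eta_0=\frac{v^*A^{\kappa+1}u}{(\kappa+1)\,v^*A^\kappa u},\qquad
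\eta_1=\frac{v^*A^{\kappa+2}u}{(\kappa+1)\,v^*A^\kappa u}
-\frac{\kappa+2}2\,\eta_0^2 .
\]
Each of them satisfies
\begin{equation}\label{speed}
\frac{d\lambda}{d\tau}=\frac{v^*A^\kappa u}{(\kappa+1)\lambda^\kappa}
+O\big(\lambda^{-\kappa-1}\big).
\end{equation}

\item[(iv)] Let $\tau=t\e^{\ii\theta}$, $\theta\in[0,2\pi)$, and
$\alpha_j=|\alpha_j|\e^{\ii\theta_j}$. For $j=0,\dots,\nu$ the moving
eigenvalues tending to $\zeta_j$ can be numbered $\lambda_{j,m}$,
$m\in\mathbb Z/k_j\mathbb Z$, continuously in $\theta$, so that
$\lambda_{j,m}(t\e^{\ii\theta})\to\lambda_{j,m+1}(t)$ as $\theta\to2\pi$, and
\[
\lambda_{0,m}(t\e^{\ii\theta})=|t\alpha_0|^{\frac1{\kappa+1}}
\exp\Big(\ii\,\frac{\theta+\theta_0+2\pi m}{\kappa+1}\Big)+O(1).
\]

\item[(v)] The set $\sigma(A,u,v;t)$ is the union of $\nu+1$ disjoint analytic
Jordan curves, the $j$-th one traced by the moving eigenvalues tending to
$\zeta_j$. With $r_j=|t\alpha_j|^{-1/k_j}$ they have the parametrizations
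\begin{align*}
\Gamma_0(\theta)&=r_0^{-1}\e^{\ii\theta}+\eta_0+\eta_1r_0\e^{-\ii\theta}
+O(r_0^2),\\
\Gamma_j(\theta)&=\zeta_j+r_j\e^{\ii\theta}
-\frac{\beta_j}{k_j\alpha_j}r_j^2\e^{2\ii\theta}+O(r_j^3),\qquad j=1,\dots,\nu .
\end{align*}
\end{itemize}
The error terms refer to $t\to\infty$ and are uniform in $\theta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{inverse} to each of the series \eqref{local}, obtaining
$\varphi_0,\dots,\varphi_\nu$, and put $\Lambda_0=1/\varphi_0$ and
$\Lambda_j=\zeta_j+\varphi_j$ for $j\geq1$. Each $\Lambda_j$ is an injective
holomorphic map from a disc $D=\{|w|<\varepsilon\}$ to the Riemann sphere, with
\[
\Lambda_j(0)=\zeta_j,\qquad Q(\Lambda_j(w))=\alpha_jw^{k_j}.
\]
Take $\varepsilon$ so small that the sets $\Lambda_j(D)$ are disjoint and no
$\Lambda_j(D\setminus\{0\})$ meets $\sigma(A)$. Take $t$ so large that all
$r_j<\varepsilon$. Then the numbers
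\begin{equation}\label{all}
\Lambda_j(w),\qquad \tau\alpha_jw^{k_j}=1,\quad j=0,\dots,\nu,
\end{equation}
are $k_0+\dots+k_\nu$ distinct solutions of $Q(\lambda)=1/\tau$. By
\eqref{count} they are all the roots of $q-\tau p$. They lie outside
$\sigma(A)$, so by \eqref{factor} they are simple eigenvalues and form the set
$\sigma(B(\tau))\setminus\sigma(A)$. It remains to read off the five statements.

Statement (i) holds because $p_{uv}=m_AQ$ and $Q$ vanishes to order $\kappa+1$
at infinity.

Statements (ii) and (iii) are \eqref{all} with the expansions of
Lemma~\ref{inverse}, since $m_A-\tau p_{uv}=g\cdot(q-\tau p)$ and $p_{uv}=gp$.
For \eqref{speed}, differentiate the Laurent series
$\tau=1/Q(\lambda)=\lambda^{\kappa+1}/\alpha_0+O(\lambda^\kappa)$ with respect
to $\lambda$ and take the reciprocal.

For (iv), list the solutions of $\tau\alpha_jw^{k_j}=1$ as
\[
w_{j,m}(\theta)=r_j\exp\big(-\ii(\theta+\theta_j+2\pi m)/k_j\big),
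\]
put $\lambda_{j,m}=\Lambda_j(w_{j,m})$, and note that
$w_{j,m}(2\pi)=w_{j,m+1}(0)$.

For (v), observe that these solutions fill the circle $|w|=r_j$ as $\theta$
varies. So the curves are the images of these circles under the maps
$\Lambda_j$, and we take $\Gamma_0(\theta)=\Lambda_0(r_0\e^{-\ii\theta})$ and
$\Gamma_j(\theta)=\Lambda_j(r_j\e^{\ii\theta})$ for $j\geq1$. The error terms
are tails of fixed convergent series in $w$, hence uniform in $\theta$.
\end{proof}

\begin{remark}\rm
Theorem 1 and Corollary 3 of \cite{RW2} are obtained by a change of variable. At
infinity put $w^{-1}=c_{-1}\tau^{1/(\kappa+1)}$ with
$c_{-1}^{\kappa+1}=v^*A^\kappa u$; the next coefficients in \cite{RW2} are then
$c_0=\eta_0$ and $c_1=\eta_1/c_{-1}$. At $\zeta_j\notin\sigma(A)$ put
$w=-b_1\tau^{-1/k_j}$ with $b_1^{-k_j}=v^*(\zeta_jI_n-A)^{-k_j-1}u$.

Our statement differs from \cite[Theorem 17]{RW1} in three places. First,
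$\sigma(A)$ is not removed from $\sigma(A,u,v;t)$ there, so the frozen
eigenvalues have to be added to the curves. Second, the formulas given there for
the small curves are meaningful only for roots of $p_{uv}$ outside $\sigma(A)$.
Both points are adjusted in \cite{RW2}, the second by excluding the other roots.
Third, \eqref{speed} is printed in \cite{RW1} with $l$ in place of $\kappa+1$,
and it is not restated in \cite{RW2}. The printed constant is wrong: for
$A=\operatorname{diag}(0,1)$ and $u=v=e_1$ we have $l=2$, $\kappa=0$ and
$\lambda(\tau)=\tau$, so the derivative is $1$ rather than
$\frac12+O(\lambda^{-1})$.
\end{remark}

\begin{example}\rm
The case excluded in \cite{RW2} is illustrated there by
$A=\operatorname{diag}(1,\frac12,\frac32)$ and $u=v=(0,1,1)^\top$. Here
\[
g(\lambda)=\lambda-1,\qquad
Q(\lambda)=\frac{2(\lambda-1)}{(\lambda-1)^2-\frac14},
\]
so that $\kappa=0$, $\zeta_1=1\in\sigma(A)$, $k_1=1$, $\alpha_1=-8$ and
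$\beta_1=0$. By Theorem~\ref{th:large} one eigenvalue stays at $1$ and the other
two are
\[
1-\frac1{8\tau}+O(\tau^{-3}),\qquad 2\tau+1+\frac1{8\tau}+O(\tau^{-2}).
\]
This agrees with their exact values $1+\tau\mp\sqrt{\tau^2+1/4}$.
\end{example}

\section{Global analytic definition of the eigenvalues}\label{s:global}

We now fix $A$ and $u\neq0$ and let $v$ vary. Let $m_u$ be the monic polynomial
of least degree with $m_u(A)u=0$, and let $d=\deg m_u\geq1$. Then $m_u$ divides
$m_A$. The two are equal unless $u$ lies in one of the finitely many proper
subspaces $\ker f(A)$, where $f$ is a monic proper divisor of $m_A$.

\begin{theorem}\label{th:global}
Let $A\in\Comp^{n\times n}$ and $u\in\Comp^n\setminus\{0\}$. Let $T$ be one of
the sets $(0,+\infty)$, $(-\infty,0)$, $\{\e^{\ii\theta}:0<\theta<2\pi\}$. For
all $v\in\Comp^n$ outside a closed set with empty interior the following holds.
\begin{itemize}
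\item[(i)] For $\tau\in T$ the matrix $B(\tau)$ has exactly $d$ eigenvalues
outside $\sigma(A)$, all simple. They are the values of continuous functions
$\lambda_1,\dots,\lambda_d$ on $T$, which are unique up to their order.
\item[(ii)] The other eigenvalues are the roots of $\chi_A/m_u$. If $m_u=m_A$,
then $d=l$ and no eigenvalue is accidentally frozen.
\item[(iii)] If $i\neq j$, then $\lambda_i(\tau)\neq\lambda_j(\tilde\tau)$ for
all $\tau,\tilde\tau\in T$.
\item[(iv)] The functions $\lambda_j$ extend holomorphically to an open
neighbourhood of $T$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $f_v=m_uQ$. By \eqref{poly}, $f_v(\lambda)=\sum_{i<d}(v^*x_i)\lambda^i$,
where $x_i$ is $A^{d-1-i}u$ plus a combination of the vectors $A^ju$ with
$j<d-1-i$. The vectors $u,\dots,A^{d-1}u$ are linearly independent, hence so are
the $x_i$. Thus $m_u-f_v$ runs through all monic polynomials of degree $d$ as
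$v$ varies. By \eqref{det},
\begin{equation}\label{factoru}
\det(\lambda I_n-B(\tau))=\frac{\chi_A(\lambda)}{m_u(\lambda)}
\big(m_u(\lambda)-\tau f_v(\lambda)\big).
\end{equation}
Consider
\[
\Delta(v,\tau)=\disc(m_u-\tau f_v)\prod_{\mu\in\sigma(A)}
\big(m_u(\mu)-\tau f_v(\mu)\big),
\]
where the discriminant is read as $1$ if $d=1$. This number is nonzero exactly
when $m_u-\tau f_v$ has $d$ distinct roots, none of them in $\sigma(A)$. So
$\Delta$ is a nonzero polynomial in the entries of $\tau\bar v$, and we may
write
\[
\Delta(v,\tau)=\sum_{k=a}^b\Delta_k(\bar v)\tau^k,\qquad
\Delta_a\not\equiv0,\quad\Delta_b\not\equiv0,
\]
with $\Delta_k$ homogeneous of degree $k$.

The set $U=\{v:\Delta_a(\bar v)\Delta_b(\bar v)\neq0\}$ is open, dense and
invariant under multiplication by nonzero scalars. For $v\in U$ let $Z(v)$ be
the set of nonzero roots of $\Delta(v,\cdot)$. These are the roots of
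$\tau^{-a}\Delta(v,\tau)$, a polynomial of fixed degree with nonzero constant
term, so they vary continuously in $\Comp\setminus\{0\}$. The set
$S=(\Real\setminus\{0\})\cup\{|\tau|=1\}$ is closed and nowhere dense in
$\Comp\setminus\{0\}$. Hence
\[
G=\{v\in U: Z(v)\cap S=\emptyset\}
\]
is open. For $v\in U$ and $c\neq0$ we have $Z(cv)=Z(v)/\bar c$, so $cv\in G$
unless $c$ lies in a finite union of nowhere dense sets. Taking $c$ close to $1$
shows that $G$ is dense.

Fix $v\in G$. Then $T$ has a simply connected open neighbourhood $\Omega$ which
avoids $Z(v)\cup\{0\}$, namely a thin sector or a thin slit annulus. For
$\tau\in\Omega$ the $d$ roots of $m_u-\tau f_v$ are simple and lie outside
$\sigma(A)$. By the implicit function theorem they are locally holomorphic in
$\tau$, and by the monodromy theorem they form $d$ holomorphic functions on
$\Omega$. Two continuous numberings on $T$ differ by a locally constant, hence
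constant, permutation. Together with \eqref{factoru} this gives (i), (iv) and
the first part of (ii). If $m_u=m_A$, then $f_v=p_{uv}$, and a common root of
$m_A$ and $p_{uv}$ would be a root of $m_u-\tau f_v$ in $\sigma(A)$; so there is
none. Finally, $Q(\lambda_j(\tau))=1/\tau$. Thus
$\lambda_i(\tau)=\lambda_j(\tilde\tau)$ forces $\tau=\tilde\tau$ and then $i=j$,
which is (iii).
\end{proof}

\begin{remark}\rm
For $m_u=m_A$, Theorem~\ref{th:global} contains Theorem 11 and Proposition 12 of
\cite{RW1}. Those are stated with $l$ in place of $d$ for every $u\neq0$, which
is not correct. For $A=\operatorname{diag}(0,1)$ and $u=e_1$ we have $l=2$ and
\[
B(\tau)=\begin{bmatrix}\tau\bar v_1&\tau\bar v_2\\0&1\end{bmatrix},
\]
so the eigenvalue $1$ is accidentally frozen for every $v$. More generally,
\eqref{factoru} shows that $B(\tau)$ never has more than $d$ eigenvalues outside
$\sigma(A)$. Hence the printed statements hold precisely when $m_u=m_A$.
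\end{remark}

\end{document}
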